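\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,tabularx,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cmax}{C_{\max}}
\newcommand{\amax}{a_{\max}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\umax}{u_{\max}}
\newcommand{\nr}{\mathrm{nr}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\genprob}{\ensuremath{1|\nr=1|\cmax}}
\newcommand{\eqprob}{\ensuremath{1|\nr=1,\,p_j=a_j|\cmax}}
\newcommand{\mup}{\mathsf{up}}
\newcommand{\mdown}{\mathsf{down}}
\newcommand{\mcross}{\mathsf{cross}}
\DeclareMathOperator{\hist}{hist}
\DeclareMathOperator{\conv}{conv}

\title{Material Consumption Scheduling Is Hard\\Even for Small Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

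\begin{document}
\maketitle

\begin{abstract}
In the \textsc{Material Consumption Scheduling Problem}, $n$ jobs share one machine and consume a non-renewable resource that is delivered at known dates. The goal is to minimize the makespan. Bentert, Bredereck, Gy\"orgyi, Kaczmarczyk, and Niedermeier asked whether the problem is fixed-parameter tractable for the largest resource requirement, for the largest processing time, for both together, or for the number of job types. We show that it is W[1]-hard for all of these parameters combined, even if each job's processing time equals its requirement.

For this special case with job sizes at most~$k$, we also determine the exponent of the running time. For every fixed $k\ge3$, the optimum can be computed in $n^{k-2}(\log n)^{O(1)}$ time after reading the supplies. For every fixed $k\ge8$, the exponent $k-2$ is optimal under the Strong Exponential Time Hypothesis.

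If only the requirements or only the processing times are bounded by the parameter, then the general problem is XNLP-complete. Together with earlier work, this leads to a classification of the single-resource problem for all combinations of six natural parameters.
\end{abstract}

\section{Introduction}

A foundry has to make three castings on its only production line. They take two, three, and four hours. Each needs one ton of metal per hour, and all of its metal must be in stock when it begins. Three tons arrive at each of the times $0$, $2$, and~$6$. The order shown in Figure~\ref{fig:example} keeps the line busy, while every other order has to wait for a delivery. Over a longer planning horizon there are many more castings and deliveries, but each casting still takes only a few hours and a few tons. We ask whether this makes the planning problem easy.

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=1cm,y=.6cm]
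\draw[->] (0,0)--(9.7,0) node[right]{$t$};
\foreach \x/\y/\s in {0/2/2,2/6/4,6/9/3}
  {\draw (\x,0) rectangle node{$p=a=\s$} (\y,1);}
\foreach \x/\s in {0/{u_1=0},2/{u_2=2},6/{u_3=6},9/{\cmax=9}}
  {\draw (\x,0)--(\x,-.2) node[below]{$\s$};}
\end{tikzpicture}
\caption{The only schedule without idle time in the foundry example.}
\label{fig:example}
\end{figure}

The general problem with one resource reads as follows.
\begin{center}
\begin{minipage}{.95\textwidth}
\textsc{Material Consumption Scheduling Problem}\\[2pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:}& Jobs $J_1,\dots,J_n$ with positive integer processing times $p_j$ and requirements $a_j$, integer supply dates $0=u_1<\dots<u_q$, and the integer quantity $\tilde b_\ell\ge0$ delivered at each date $u_\ell$.\\
\textbf{Task:}& Schedule the jobs on one machine without preemption so that, for every time~$t$, the jobs started up to $t$ require at most the quantity delivered up to~$t$. Minimize the time $\cmax$ at which the last job ends.
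\end{tabularx}
\end{minipage}
\end{center}
We assume that the total supply suffices for all jobs.

Bentert et al.~\cite{BBGKN} began the parameterized study of this problem. They showed that it is polynomial-time solvable when the largest requirement $\amax$ is a constant, and fixed-parameter tractable for $\amax+q$. They left open its complexity for $\amax$ alone, for the largest processing time $\pmax$, for $\amax+\pmax$, and for the number of job types. We settle all four cases.

\paragraph{Related Work.}
Machine scheduling with non-renewable resources goes back to Carlier~\cite{Carlier} and S{\l}owi\'nski~\cite{Slowinski}. The problem is NP-hard for $q=2$ and $p_j=a_j$~\cite{Carlier}, and also for two resources and unit processing times~\cite{GHK}. Gy\"orgyi and Kis gave approximation schemes~\cite{GK14,GK15b} and reductions to and from knapsack problems~\cite{GK15}. The dynamic program of Bentert et al.~\cite[Theorem~6]{BBGKN} has exponent about $2\amax$ for one resource.

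Neighboring packing problems become tractable when jobs are small. Makespan minimization is fixed-parameter tractable for $\pmax$ on identical machines~\cite{MW} and on uniformly related machines~\cite{KK}. Our results show that material consumption behaves differently.

The closest hardness result is due to Kouteck\'y and Zink~\cite{KZ}, who proved that makespan minimization on uniformly related machines is W[1]-hard for the number of job types. Their instances ask to fill bins of given capacities exactly. Since supplies can simulate such bins, hardness of our problem for the number of job types \emph{alone} can be read off from their work. Their job sizes grow with the input, so this gives nothing for $\amax$ or $\pmax$. Das, Opler, and Valla~\cite{DOV} study a related combination of local constraints and prescribed counts for colorings of paths. Bringmann, D\"urr, and W\k{e}grzycki~\cite{BDW} prove tight bounds for scheduling in terms of the number of machines. XNLP-completeness is known for several scheduling problems with precedence constraints~\cite{BGNS,BM}.

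\paragraph{Preliminaries and Notation.}
We write $\N=\{0,1,\dots\}$ and $[m]=\{1,\dots,m\}$. In three-field notation our problem is \genprob, where $\nr$ is the number of resources. We use the following symbols.
\begin{center}
\begin{tabular}{l|l}
\toprule
$A$, $P$ & total requirement and total processing time of all jobs\\
$\amax$, $\pmax$ & largest requirement and largest processing time\\
$\bmax$, $\umax$ & largest single supply and last supply date\\
$\tau$ & number of job types, that is, of distinct pairs $(p_j,a_j)$\\
$b_\ell$ & sum of the first $\ell$ supplies, with $b_0=0$\\
$b(t)$ & quantity delivered up to and including time $t$\\
\bottomrule
\end{tabular}
\end{center}
An order of the jobs is \emph{gapless} if processing it from time~$0$ without idling is feasible. Idle time can always be moved to the beginning of a schedule~\cite[Lemma~1]{BBGKN}. Hence, for $g\ge0$, makespan at most $P+g$ is achievable if and only if the supply function $t\mapsto b(t+g)$ admits a gapless order. It therefore suffices for an algorithm to decide whether a gapless order exists. All our lower bounds hold for this question. Membership in a complexity class refers to the decision version with a given makespan bound.

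\paragraph{Primer on Parameterized and Fine-Grained Complexity.}
A problem with parameter $\kappa$ is in FPT if instances $I$ can be solved in $f(\kappa)|I|^{O(1)}$ time, and in XP if they can be solved in $|I|^{f(\kappa)}$ time, for a computable~$f$. A W[1]-hard problem is not in FPT unless $\mathrm{FPT}=\mathrm{W[1]}$. A problem is para-NP-hard if it is NP-hard for a constant parameter value. The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a clause width for which satisfiability with $N$ variables cannot be decided in $O((2-\varepsilon)^N)$ time. See~\cite{Cygan} for background.

The class XNLP~\cite{EST,BGNS} consists of the problems solvable nondeterministically in $f(\kappa)|I|^{O(1)}$ time and, simultaneously, $f(\kappa)\log|I|$ space. Hardness is defined by parameterized reductions that use $O(f(\kappa)+\log|I|)$ space, and it implies W[$t$]-hardness for every~$t$. By a conjecture of Pilipczuk and Wrochna~\cite{PW}, as formulated in~\cite{BGNS}, no XNLP-hard problem has an XP algorithm that uses only $f(\kappa)|I|^{O(1)}$ space.

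\paragraph{Our Contributions.}
Table~\ref{tab:results} gives an overview. Our main results concern one resource and jobs with $p_j=a_j\le k$. This case is W[1]-hard for~$k$, even if every supply is at most $k$ as well (Theorem~\ref{thm:w1}). For fixed $k\ge3$ we solve it in $O(q)+n^{k-2}(\log n)^{O(1)}$ time (Theorem~\ref{thm:alg}). For fixed $k\ge8$, SETH excludes every smaller exponent (Theorem~\ref{thm:seth}).

Both bounds come from the geometry of the job multisets that fit a given supply plan. Every multiset far enough inside their convex hull fits, so only a thin layer along the boundary is difficult. This boundary has dimension $k-2$. Our reduction encodes \textsc{Subset Sum} in a single face and uses all $k-2$ dimensions.

Without the restriction $p_j=a_j$, we prove XNLP-completeness for $\amax$ and for $\pmax$ (Theorem~\ref{thm:xnlp}). Under the conjecture above, this does not extend to $\amax+\pmax$ (Proposition~\ref{prop:space}). We then classify the single-resource problem for every combination of $q,\umax,\amax,\pmax,\bmax$, and $\tau$ (Corollary~\ref{cor:all}). Finally, we prove W[1]-hardness for $\amax$ with two resources and unit processing times (Proposition~\ref{prop:two}).

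\begin{table}[t]
\centering
\caption{Complexity for small jobs. The marks refer to Theorem~\ref{thm:w1}~($\ast$), Theorem~\ref{thm:xnlp}~($\dagger$), and Proposition~\ref{prop:two}~($\ddagger$). All marked entries are in XP, and their hardness holds for unary encoding. The single-resource entries for $\tau$ can also be derived from~\cite{KZ}.}
\label{tab:results}
\smallskip
\small
\begin{tabular}{lcccc}
\toprule
& $\amax$ & $\pmax$ & $\amax+\pmax$ & $\tau$\\
\midrule
$\nr=1$, $p_j=a_j$ & W[1]-hard$^\ast$ & W[1]-hard$^\ast$ & W[1]-hard$^\ast$ & W[1]-hard$^\ast$\\
$\nr=1$ & XNLP-complete$^\dagger$ & XNLP-complete$^\dagger$ & W[1]-hard$^\ast$ & W[1]-hard$^\ast$\\
$\nr=2$, $p_j=1$ & W[1]-hard$^\ddagger$ & para-NP-hard~\cite{GHK} & W[1]-hard$^\ddagger$ & W[1]-hard$^\ddagger$\\
\bottomrule
\end{tabular}
\end{table}

\section{Hardness Results}

We first bound both processing times and requirements. Afterwards we show that bounding only one of them leads to XNLP-completeness.

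\subsection{Small Processing Times and Small Requirements}
\label{sec:small}

Let $p_j=a_j\le k$ for all jobs, and call this number the \emph{size} of the job. In a gapless order, elapsed time equals consumed material. A job may therefore occupy an interval $[x,y]$ exactly if $y\le b(x)$.

Call an interval $[x,y]\subseteq[0,P]$ with integer endpoints \emph{allowed} if $1\le y-x\le k$ and $y\le b(x)$. A \emph{path} is a sequence of allowed intervals, each beginning where the previous one ends. Its \emph{histogram}, written $\hist(\cdot)\in\N^k$, counts its intervals of each length. A gapless order exists if and only if some path from $0$ to $P$ has the same histogram as the job sizes.

We can prescribe the allowed intervals. Let $\mathcal F$ be a family of integer intervals of length at most $k$ whose union is $[0,P]$, and put
\begin{equation}\label{eq:supply}
b(t)=\max\{y:[x,y]\in\mathcal F,\ x\le t\}.
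\end{equation}
Then the allowed intervals are exactly the subintervals of members of~$\mathcal F$. Since $t+1\le b(t)\le t+k$ for all integers $0\le t<P$, every single supply is at most~$k$.

\paragraph{A gadget with two tracks.}
We need one binary decision to determine the sizes of arbitrarily many jobs. To this end we overlay two partitions of an interval, a \emph{leader} $L$ and a \emph{follower} $F$. A path can change between these two \emph{tracks}, and it can subdivide their intervals. We make both actions strictly increase a cost that depends only on the histogram. The job set will leave no room for such an increase.

Let $k\ge8$. The \emph{cost} of an interval of length $s$ is
\[
c(1)=5,\qquad c(s)=4\quad(2\le s\le k-1),\qquad c(k)=-4.
\]
We build the tracks from left to right as sequences of lengths. The \emph{state} is the pair $(d,h)$, where $d$ is the total length of $L$ minus that of~$F$, and $h$ is the total cost of $L$ minus that of~$F$. A state is \emph{admissible} if
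\[
1\le d\le k-1\qquad\text{and}\qquad -6\le h\le2.
\]
The following \emph{moves} may be applied whenever both the old and the new state are admissible.
\begin{center}
\begin{tabular}{lllll}
\toprule
move & range & append to $L$ & append to $F$ & new state $(d',h')$\\
\midrule
$\mup_s$ & $1\le s\le k-2$ & $s,k$ & $k$ & $(d+s,\ h+c(s))$\\
$\mdown_s$ & $1\le s\le k-2$ & $k$ & $k,s$ & $(d-s,\ h-c(s))$\\
$\mcross_s$ & $s\in\{k-2,k-1\}$ & $s$ & $k$ & $(d+s-k,\ h+8)$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{gadget} starts with $L=(5)$ and $F=(2)$, which is state $(3,0)$. It continues with a nonempty sequence of moves that ends in $(3,0)$. Finally, we append $2$ to $L$ and $5$ to~$F$. The tracks now have the same cost and partition the same interval $[0,E]$. We call their intervals \emph{steps}, and the endpoints of steps \emph{breakpoints}. Figure~\ref{fig:gadget} shows an example.

\begin{figure}[t]
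\centering
\begin{tikzpicture}[x=.52cm,y=.55cm]
\node[left] at (0,1.5){$L$}; \node[left] at (0,.5){$F$};
\foreach \x/\y/\s in {0/5/5,5/13/8,13/14/1,14/22/8,22/24/2}
  {\draw (\x,1) rectangle node{$\s$} (\y,2);}
\foreach \x/\y/\s in {0/2/2,2/10/8,10/11/1,11/19/8,19/24/5}
  {\draw (\x,0) rectangle node{$\s$} (\y,1);}
\foreach \x/\s in {0/0,5/4,13/0,14/5,22/1,24/5}
  {\node[above] at (\x,2){\scriptsize$\s$};}
\foreach \x/\s in {0/0,2/4,10/0,11/5,19/1,24/5}
  {\node[below] at (\x,0){\scriptsize$\s$};}
\end{tikzpicture}
\caption{The gadget for $k=8$ and the moves $\mdown_1,\mup_1$. The small numbers are the potentials from the proof of Lemma~\ref{lem:rigid}.}
\label{fig:gadget}
\end{figure}

\begin{lemma}\label{lem:rigid}
If the allowed intervals are the subintervals of the steps of a gadget, then $L$ and $F$ are exactly the minimum-cost paths from $0$ to~$E$.
\end{lemma}

\begin{proof}
Let the \emph{potential} $\pi(z)$ of a breakpoint $z$ be the cost of its track up to~$z$. Consider a move from $(d,h)$ to $(d',h')$, and measure positions and potentials relative to the end of $F$ before the move. The breakpoints are as follows, with subscripts indicating the track.
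\[
\begin{array}{lll}
\text{move}&\text{positions}&\text{potentials}\\ \hline
\mup_s&0_F<d_L<d'_L<k_F<(k+d')_L&0,\ h,\ h',\ -4,\ h'-4\\
\mdown_s&0_F<d_L<k_F<(k+s)_F<(k+d)_L&0,\ h,\ -4,\ h-h'-4,\ h-4\\
\mcross_s&0_F<d_L<k_F<(k+d')_L&0,\ h,\ -4,\ h'-4
\end{array}
\]
The inequalities follow from admissibility. The last two points of one move are the first two points of the next. Thus the rows, together with $0$ and $E$, list all breakpoints in order. In particular, the tracks meet only in $0$ and $E$, and $\pi$ is well defined.

Let $z<z'$ be breakpoints in a common step. If $[z,z']$ is itself a step, then $\pi(z')-\pi(z)=c(z'-z)$. Otherwise the table shows that this difference is one of $h$, $h'$, $-4-h$, and $-4-h'$, or else $[z,z']$ is $[2,5]$ or $[E-5,E-2]$ and the difference is~$0$. Call a step \emph{short} if its length is less than~$k$. By admissibility, for all breakpoints $z\le z'$ in a common step,
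\begin{equation}\label{eq:increase}
\pi(z')-\pi(z)\le
\begin{cases}
5&\text{if $[z,z']$ is a short step,}\\
2&\text{otherwise.}
\end{cases}
\end{equation}

For an integer $t\in[0,E]$, let $t^-\le t\le t^+$ be the nearest breakpoints on either side, and extend the potential by $\pi(t)=(\pi(t^-)+\pi(t^+))/2$. Let $[x,y]$ be an allowed interval that is not a step. It lies properly inside a step~$S$, so its cost is at least~$4$. The difference $\pi(y)-\pi(x)$ is the average of the differences over $[x^-,y^-]$ and $[x^+,y^+]$, both of which lie in~$S$. If at most one of them is a short step, then \eqref{eq:increase} gives
\[
\pi(y)-\pi(x)\le 7/2<c(y-x).
\]
Suppose that both are short steps. They are distinct, since otherwise they would equal $[x,y]$. The only steps containing two distinct short steps are $[0,5]$ and $[E-5,E]$. Hence $[x,y]$ is one of the four \emph{exceptional} intervals
\[
[0,3],\quad[0,4],\quad[E-4,E],\quad[E-3,E].
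\]
For these, $\pi(y)-\pi(x)=4=c(y-x)$.

By telescoping, every path from $0$ to $E$ costs at least $\pi(E)$, with equality exactly if it consists of steps and exceptional intervals. The points $3,4,E-4,E-3$ are distinct and are not breakpoints, so such a path cannot contain an exceptional interval. It consists of steps, and since the tracks meet only in $0$ and $E$, it is $L$ or~$F$.
\end{proof}

The \emph{effect} of a sequence of moves is the change it causes in $\hist(L)-\hist(F)$. In terms of unit vectors, the effects of $\mup_s$, $\mdown_s$, and $\mcross_s$ are $e_s$, $-e_s$, and $e_s-e_k$. A \emph{loop} is a sequence of moves that returns to its initial state. The effect $v$ of a loop satisfies
\begin{equation}\label{eq:invariants}
\sum_{s=1}^k s\,v_s=0\qquad\text{and}\qquad\sum_{s=1}^k c(s)\,v_s=0.
\end{equation}
The next lemma shows that there are no further linear restrictions.

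\begin{lemma}\label{lem:loops}
For $k\ge8$, one can construct $k-2$ loops at $(3,0)$, each with $O(k)$ moves, whose effects are linearly independent.
\end{lemma}

\begin{proof}
The moves $\mdown_1,\mup_2,\mdown_1$ lead from $(3,0)$ via $(2,-5)$ and $(4,-1)$ to $(3,-6)$. The moves $\mup_1,\mdown_2,\mup_1$ lead back with the opposite effect. So it suffices to find loops at $(3,-6)$.

We use two routines whose effects lie in the span of $e_2$ and~$e_3$. If $h\le-2$ and $1\le d\le k-4$, then $\mup_3,\mdown_2$ leads from $(d,h)$ to $(d+1,h)$, and $\mup_2,\mdown_3$ leads back. Thus, for $h\le-2$, we can \emph{slide} $d$ freely within $[k-3]$. Moreover, from an admissible state with $d\ge3$ and $h\in\{-2,2\}$ we can \emph{return} to $(3,-6)$: apply $\mdown_2$ and slide to $d=3$, and do this a second time if $h$ was~$2$.

The loops are the following. We state their effects modulo $e_2$ and~$e_3$.
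\begin{enumerate}
\item For $4\le s\le k-2$, slide to $(1,-6)$, apply $\mup_s$ to reach $(s+1,-2)$, and return. The effect is~$e_s$.
\item For $s\in\{k-2,k-1\}$, slide to $(k-s+3,-6)$, which is possible because $k-s+3\le5\le k-3$. Apply $\mcross_s$ to reach $(3,2)$, and return. The effect is $e_s-e_k$.
\item For $h=-6,-5,-4,-3$ in turn, apply $\mup_1,\mdown_2$ to go from $(3,h)$ via $(4,h+5)$ to $(2,h+1)$, and slide to $(3,h+1)$. Then return from $(3,-2)$. The effect is~$4e_1$.
\end{enumerate}
These $(k-5)+2+1=k-2$ vectors are linearly independent modulo $e_2$ and~$e_3$.
\end{proof}

In \textsc{Vector Subset Sum} we are given nonzero vectors $v_1,\dots,v_m\in\N^r$ and a target $w\in\N^r$. The question is whether $\sum_{i\in X}v_i=w$ for some $X\subseteq[m]$.

\begin{lemma}\label{lem:reduction}
Let $r\ge6$ and $k=r+2$. An instance of \textsc{Vector Subset Sum} in dimension $r$ can be transformed into an instance of \eqprob{} with
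\[
\amax,\ \bmax\le k\qquad\text{and}\qquad n,\ q\le P=O\Bigl(k^2\sum_{i=1}^m\|v_i\|_1\Bigr)
\]
that has a gapless order if and only if the former is a yes-instance. The transformation takes time polynomial in the unary input size, and near-linear time for fixed~$r$.
\end{lemma}

\begin{proof}
Let $G\in\mathbb Z^{k\times r}$ have the effects of the loops from Lemma~\ref{lem:loops} as its columns. For each $i\in[m]$, build a gadget that runs through the $\nu$th loop $v_{i,\nu}$ times, for every $\nu\in[r]$. Its tracks satisfy $\hist(L_i)-\hist(F_i)=Gv_i$. Place the gadgets one after another. This covers an interval $[0,P]$ of the claimed length. Define the supplies by applying \eqref{eq:supply} to the family of all steps. The histogram of the job sizes is
\[
H=\sum_{i=1}^m\hist(F_i)+Gw.
\]
By \eqref{eq:invariants}, $H$ has total length $P$ and the same cost as the concatenation of $F_1,\dots,F_m$.

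No allowed interval crosses a gadget boundary. By Lemma~\ref{lem:rigid}, a path from $0$ to $P$ with histogram $H$ must therefore follow one of the two tracks in every gadget. The path that follows $L_i$ exactly for $i\in X$ has histogram $\sum_i\hist(F_i)+G\sum_{i\in X}v_i$. Since $G$ is injective, this equals $H$ if and only if $\sum_{i\in X}v_i=w$.

In particular, if $H$ has a negative entry, then the input is a no-instance. In that case we output one job of size~$2$ with unit supplies at times $0$ and~$1$.
\end{proof}

\begin{theorem}\label{thm:w1}
\eqprob{} is W[1]-hard for the combined parameter $\amax+\pmax+\bmax+\tau$, even with unary encoding.
\end{theorem}

\begin{proof}
All four parameters are at most $r+2$ in Lemma~\ref{lem:reduction}. It remains to recall the standard argument that unary \textsc{Vector Subset Sum} is W[1]-hard for~$r$.

Take an instance of the W[1]-hard \textsc{Multicolored Clique} problem~\cite{Cygan}, with vertex set $[N]$ properly colored by $\kappa\ge3$ colors. Use one coordinate for each color, for each unordered pair of distinct colors, and for each ordered pair of distinct colors. A vertex $x$ of color $i$ gives a vector with entry $1$ at $i$ and entry $x$ at every $(i,j)$. An edge between $x$ of color $i$ and $y$ of color $j$ gives a vector with entries $1$ at $\{i,j\}$, $N-x$ at $(i,j)$, and $N-y$ at $(j,i)$. All other entries are~$0$. The target is $N$ at ordered pairs and $1$ elsewhere.

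A solution selects one vertex per color and one edge per pair of colors. The ordered pairs say exactly that the selected edges join the selected vertices.
\end{proof}

Lemma~\ref{lem:reduction} spends only one job size on each dimension. This yields a bound on the exponent, which Theorem~\ref{thm:alg} will match.

\begin{theorem}\label{thm:seth}
Assume SETH. For no fixed $k\ge8$ and $\varepsilon>0$ can \eqprob{} with $\amax,\bmax\le k$ be solved in $O((n+q)^{k-2-\varepsilon})$ time.
\end{theorem}

\begin{proof}
Abboud, Bringmann, Hermelin, and Shabtay~\cite{ABHS} proved that under SETH, for every $\varepsilon'>0$ there is a $\delta>0$ such that \textsc{Subset Sum} with $m$ numbers and target $T$ cannot be solved in $O(T^{1-\varepsilon'}2^{\delta m})$ time.

Suppose that the algorithm exists, where we may assume $\varepsilon\le1$, and let $r=k-2$. Given a \textsc{Subset Sum} instance with numbers in $[T]$, put $\beta=\lfloor T^{1/r}\rfloor+1$. Write the numbers in base $\beta$ as digit vectors $v_1,\dots,v_m\in\{0,\dots,\beta-1\}^r$, least significant digit first. Let $T_1,\dots,T_r$ be the digits of~$T$. A subset $X$ sums to $T$ if and only if there are carries $\gamma_0,\dots,\gamma_r\in\{0,\dots,m\}$ with $\gamma_0=\gamma_r=0$ and
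\[
\sum_{i\in X}v_{i,\nu}=T_\nu+\beta\gamma_\nu-\gamma_{\nu-1}\qquad\text{for all }\nu\in[r].
\]
Try all carries for which the right-hand sides are non-negative. Each time, Lemma~\ref{lem:reduction} produces an instance with $n+q=O(m\beta)$. The total running time is $m^{O(1)}\beta^{r-\varepsilon}=m^{O(1)}\cdot O(T^{1-\varepsilon/r})$, contradicting the cited bound.
\end{proof}

\subsection{Bounding Only One of the Two}

For general jobs it is convenient to describe supplies by conditions on prefixes. A \emph{checkpoint} is a pair $(B,U)$ of integers with $0\le B\le A$ and $0\le U\le P$. An order \emph{passes} it if some prefix, possibly empty, has total requirement at most $B$ and total processing time at least~$U$.

In the following lemma, part~(iii) is a special case of the domination lemma of Bentert et al.~\cite[Lemma~2]{BBGKN}. Time reversal, as in part~(iv), was used for this problem by Gy\"orgyi and Kis~\cite{GK15}.

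\begin{lemma}\label{lem:check}
\begin{enumerate}
\item[(i)] An order is gapless if and only if it passes $(\min\{b_\ell,A\},\min\{u_{\ell+1},P\})$ for all $\ell\in[q-1]$.
\item[(ii)] Given a set $\mathcal C$ of checkpoints, let $b(t)=\min(\{A\}\cup\{B:(B,U)\in\mathcal C,\ U>t\})$. An order is gapless for these supplies if and only if it passes all of~$\mathcal C$.
\item[(iii)] Sorting the jobs of each requirement by non-increasing processing time, within the positions they occupy, preserves all passed checkpoints.
\item[(iv)] An order passes $(B,U)$ if and only if the reversed order passes $(P-U,A-B)$ after $p_j$ and $a_j$ are exchanged for every job.
\end{enumerate}
\end{lemma}

\begin{proof}
When an order is processed from time $0$ without idling, its shortest prefix of processing time at least $U$ consists of the jobs that start before~$U$. So passing $(B,U)$ means that these jobs require at most $B$ in total. This gives (i) and~(ii). The sorting in (iii) keeps the requirement of every prefix and does not decrease its processing time. For (iv), replace a prefix by its complement.
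\end{proof}

By part~(iii), a prefix is determined by how many jobs of each requirement it contains. We use these numbers as the counters of a machine. The processing times of the jobs currently in use serve as the coefficients of a linear test. By forcing a fixed number of jobs of every requirement into the schedule, we then replace the coefficients while keeping the counter values.

\begin{theorem}\label{thm:xnlp}
\genprob{} is XNLP-complete for the parameter $\amax$, and also for the parameter $\pmax$. Hardness holds with unary encoding and membership with binary encoding.
\end{theorem}

\begin{proof}
\emph{Membership.} Put all idle time permitted by the makespan bound at the beginning. Guess an order sorted as in Lemma~\ref{lem:check}(iii), job by job, and store only the number of jobs used for each requirement. Whether a job belongs to the current prefix is determined by its rank among the jobs of the same requirement, with ties broken by index. Ranks and comparisons between sums of binary input numbers can be computed in logarithmic space. So we can check the start of each job. For $\pmax$, group the jobs by processing time and use each group in order of non-decreasing requirement.

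\emph{A counter program.} We reduce from \textsc{Accepting NNCCM}, which is XNLP-complete for the number of counters~\cite[Section~3.3]{BGNS}. There are counters $y_1,\dots,y_{m-1}$, initially zero, a bound $N$ in unary, and a nonempty list of checks $(i,i',\gamma,\gamma')$ with $\gamma,\gamma'\in\{0,\dots,N\}$. Before each check, every counter may be raised to any value up to~$N$. The check fails if $y_i=\gamma$ and $y_{i'}=\gamma'$. The question is whether some run fails no check.

We translate this into a program with one more counter $y_m$ and two kinds of instructions. An \emph{increment} of $y_i$ adds $0$ or $1$ to $y_i$, as we choose. A \emph{test} demands $\lambda\cdot y\ge\mu$ for given integers $\lambda_1,\dots,\lambda_m,\mu$.

For the $j$th check $(i,i',\gamma,\gamma')$, write $N$ increments for each original counter and two for~$y_m$. Then test that each original counter is at most $N$ and that
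\[
1\le Z+(N+1)^2(y_m-j+1)\le(N+1)^2-1,
\quad\text{where }Z=(N+1)(y_i-\gamma)+(y_{i'}-\gamma').
\]
We have $|Z|<(N+1)^2$, and $Z=0$ exactly if the check fails. If $Z=0$, then no integer $y_m$ satisfies both inequalities. Otherwise $y_m=j-1$ or $y_m=j$ does, and the two increments per check allow every such sequence of values. So the program has a run satisfying all tests if and only if the machine accepts. Let it have $R/2$ increments and $T$ tests $(\lambda_1,\mu_1),\dots,(\lambda_T,\mu_T)$, where now $\lambda_t\in\mathbb Z^m$.

\emph{Slots.} Let $K=4^{m+1}$ and $\alpha_i=K+4^i$. The set of requirements is
\[
S=\{\alpha_i-1,\ \alpha_i,\ \alpha_i+1: i\in[m]\}\subseteq[K,3K/2).
\]
A \emph{slot} of size $\sigma$ is to be filled by jobs of total requirement exactly~$\sigma$. A slot of size $s\in S$ can only hold a single job of requirement~$s$. A slot of size $2\alpha_i$ must hold exactly two jobs, say of requirements $\alpha_j+\xi$ and $\alpha_{j'}+\xi'$ with $\xi,\xi'\in\{-1,0,1\}$. Reducing modulo $4$ gives $\xi+\xi'=0$. Then $4^j+4^{j'}=2\cdot4^i$ gives $j=j'=i$. So this slot holds either $\alpha_i,\alpha_i$ or $\alpha_i-1,\alpha_i+1$.

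Form a sequence of slots by reading the program. An increment of $y_i$ contributes a slot of size $2\alpha_i$, and the filling $\alpha_i-1,\alpha_i+1$ stands for adding~$1$. After every test except the last, insert $R$ slots of each size $s\in S$. Let $B_t$ be the total size of the slots before test~$t$, and let $I_t$ be the number of increments before it.

\emph{Jobs and checkpoints.} Let $\Lambda=1+2\max_{t,i}|\lambda_{t,i}|$. For $t\in[T]$ and $s\in S$ define the \emph{bonus}
\[
\eta_{t,s}=(T-t+1)\Lambda+
\begin{cases}\lambda_{t,i}&\text{if }s=\alpha_i+1,\\0&\text{otherwise.}\end{cases}
\]
Bonuses are positive and decrease with~$t$. Put
\[
\theta_t=R\sum_{t'<t}\sum_{s\in S}\eta_{t',s}+2I_t(T-t+1)\Lambda+\mu_t,
\qquad
M=1+R\sum_{t,s}\eta_{t,s}+\max_t|\theta_t|.
\]
For all $t$ and $s$, create $R$ jobs of requirement $s$ and processing time $Ms+\eta_{t,s}$. The jobs with the same $t$ form \emph{batch}~$t$. Create a checkpoint $(B,MB)$ for every partial sum $B$ of the slot sizes, and a checkpoint $(B_t,MB_t+\theta_t)$ for every test. Lemma~\ref{lem:check}(ii) provides the supplies.

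Any choice of fillings uses at most $(T-1)R+R$ jobs of each requirement, and fewer than $TR|S|$ jobs in total. So there are enough jobs for every choice, and some job is left over. In particular $1\le B_t<A$, and all our pairs are valid checkpoints.

\emph{Correctness.} A prefix of requirement $B'$ has processing time in $[MB',M(B'+1))$. Hence an order passes $(B,MB)$ if and only if it has a prefix of requirement exactly~$B$. The orders passing all checkpoints of this kind are thus the orders that fill the slots in sequence, with the leftover jobs at the end. Each of them describes a run of the program, and every run arises in this way. By Lemma~\ref{lem:check}(iii), we may restrict attention to orders that use the jobs of each requirement batch by batch.

In such an order, consider the prefix of requirement~$B_t$, and let $y$ be the counter vector at test~$t$. The prefix contains $(t-1)R+z_s$ jobs of requirement $s$, where $z_s\le R$ counts those in increment slots. We have $\sum_sz_s=2I_t$ and $z_{\alpha_i+1}=y_i$. The prefix consists of the first $t-1$ batches and, for each $s$, of $z_s$ jobs from batch~$t$. Its processing time is therefore
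\[
MB_t+R\sum_{t'<t}\sum_{s}\eta_{t',s}+\sum_s z_s\eta_{t,s}
=MB_t+\theta_t+(\lambda_t\cdot y-\mu_t).
\]
It is the longest prefix of requirement at most~$B_t$. So the checkpoint of test $t$ is passed if and only if $\lambda_t\cdot y\ge\mu_t$.

We have $\amax<2\cdot4^{m+1}$. All numbers are bounded by $2^{O(m)}$ times a polynomial in the input size and can be computed in $O(m+\log|I|)$ space. This proves hardness for~$\amax$. Applying Lemma~\ref{lem:check}(iv) to the jobs and checkpoints gives hardness for~$\pmax$.
\end{proof}

Bentert et al.\ solve the problem in polynomial time when the jobs form a single chain under domination, where a job dominates every job that is no longer and requires no less. They suggest parameterizing by the distance from this case. Our instances consist of $3m$ chains, so the problem is XNLP-hard for the number of chains.

\section{Tractability Results}

We first match the lower bound of Theorem~\ref{thm:seth}. A structural lemma confines the difficult instances to a thin layer, and the algorithm then searches only this layer. Afterwards we turn to space usage and to the remaining parameter combinations.

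\subsection{Identifying Almost Convex Structure}

Fix $k\ge3$ and let $p_j=a_j\le k$. We use allowed intervals and paths as in Section~\ref{sec:small}, and we assume for now that all unit intervals in $[0,P]$ are allowed.

The \emph{profile} of a path is the vector in $\N^{k-1}$ that counts its intervals of lengths $2,\dots,k$. Together with the endpoints, it determines the number of unit intervals. Let $Y(x,x')$ be the set of profiles of paths from $x$ to $x'$, and let $Y=Y(0,P)$. Any interval can be split into unit intervals, so $Y$ is downward closed in $\N^{k-1}$.

The next proof halves blocks and passes to basic solutions, as is done for approximate necklace splitting by Alon and Graur~\cite{AG}.

\begin{lemma}\label{lem:round}
Suppose that all unit intervals are allowed, and let $C=1+(k-1)\lceil\log_2P\rceil$. For every $z\in\conv Y$ there is a $y\in Y$ with $y\ge z-C\mathbf 1$.
\end{lemma}

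\begin{proof}
Write $z$ as a convex combination of the profiles of paths $Q_1,\dots,Q_N$, and let $D=\lceil\log_2P\rceil$. For a block $I$ of consecutive integers, let $y_i(I)$ count, by length, the non-unit intervals of $Q_i$ that start in~$I$. We maintain a partition of $\{0,\dots,2^D-1\}$ into blocks and a probability vector $\lambda(I)$ for each block such that
\begin{equation}\label{eq:mix}
z=\sum_I\sum_{i=1}^N\lambda_i(I)\,y_i(I).
\end{equation}
A block is \emph{fractional} if $\lambda(I)$ has at least two positive entries. We start with a single block.

In each round, halve all fractional blocks. Giving both halves the old vector preserves~\eqref{eq:mix}. Now regard the vectors of the new halves as non-negative variables. They are subject to one normalization per half and to the $k-1$ equations~\eqref{eq:mix}. Choose a basic feasible solution. Its number of positive entries exceeds the number of halves by at most $k-1$, so at most $k-1$ blocks remain fractional. After $D$ rounds there are at most $C$ blocks, and the fractional ones are singletons.

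For every non-fractional block $I$ with $\lambda_i(I)=1$, keep the intervals of $Q_i$ contained in $[\min I,\max I+1]$. For fractional blocks keep nothing. Compared with~\eqref{eq:mix}, each block loses at most $1$ in each coordinate. The kept intervals do not overlap, and filling the gaps with unit intervals yields the required path.
\end{proof}

\subsection{Applying Almost Convex Structure}

We now combine Lemma~\ref{lem:round} with fast sumset computations in a thin slab. Bringmann and Cassis~\cite{BC} exploit near-convexity through small sumsets in a similar way for one-dimensional min-plus convolution. As usual, arithmetic on supply dates and quantities is charged unit cost.

\begin{theorem}\label{thm:alg}
For every fixed $k\ge3$, the minimum makespan for \eqprob{} with $\amax\le k$ can be computed deterministically in $O(q)+n^{k-2}(\log n)^{O(1)}$ time.
\end{theorem}

\begin{proof}
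\emph{The initial delay.} A gapless order for $t\mapsto b(t+g)$ can exist only if $b(t+g)\ge t+1$ for all integers $0\le t<P$. The least such $g\ge0$ is
\[
g_0=\max\{u_\ell-b_{\ell-1}:\ell\in[q],\ b_{\ell-1}<P\}.
\]
With delay $g=g_0+k-1$ every order is gapless, because an interval $[x,y]$ of length at most $k$ satisfies $b(x+g)\ge b(y-1+g_0)\ge y$. So we only need to try $k$ delays, and for each of them all unit intervals are allowed. Fix one. Since $P\le kn$, we can list the allowed intervals in $O(q+n)$ time. It remains to decide whether the profile $y^*$ of the jobs lies in~$Y$.

\emph{Finding the slab.} Maximizing a linear function over $\conv Y$ is a longest-path computation in an acyclic graph with $O(n)$ arcs. For a rational polytope with a known bound on the encoding length of its vertices, strong separation reduces to strong optimization in oracle-polynomial time~\cite[Theorem~6.4.9]{GLS}. Here the dimension is constant and the vertices have $O(\log n)$ bits. So in $n(\log n)^{O(1)}$ time we reach one of two outcomes.

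The first outcome is that $y^*+C\mathbf 1\in\conv Y$. Then $y^*\in Y$, by Lemma~\ref{lem:round} and downward closure. The second outcome is a rational vector $\varphi$ with $(\log n)^{O(1)}$ bits such that $\varphi\cdot(y^*+C\mathbf 1)>\max_{y\in Y}\varphi\cdot y$. Scale it so that $\|\varphi\|_\infty=|\varphi_\sigma|=1$ for some coordinate $\sigma$, and put $\Delta=(k-1)C$. Define
\[
\mu(x,x')=\max_{y\in Y(x,x')}\varphi\cdot y,
\qquad
Y^\varphi(x,x')=\{y\in Y(x,x'):\varphi\cdot y\ge\mu(x,x')-\Delta\}.
\]
Since $\varphi\cdot y^*>\mu(0,P)-\Delta$, we have $y^*\in Y$ if and only if $y^*\in Y^\varphi(0,P)$.

\emph{Divide and conquer.} We may assume $P\ge k$. For $0\le i\le\lfloor P/k\rfloor$, let $Z_i=\{ik,\dots,ik+k-1\}\cap[0,P]$. A call with indices $i<j$ computes $Y^\varphi(x,x')$ for all $x\in Z_i$ and $x'\in Z_j$. The first call has $i=0$ and $j=\lfloor P/k\rfloor$. If $j=i+1$, we enumerate the constantly many paths. Otherwise, let $l=\lfloor(i+j)/2\rfloor$ and recurse on $(i,l)$ and $(l,j)$. We claim that
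\begin{equation}\label{eq:sandwich}
Y^\varphi(x,x')\ \subseteq\ \bigcup_{w\in Z_l}\bigl(Y^\varphi(x,w)+Y^\varphi(w,x')\bigr)\ \subseteq\ Y(x,x').
\end{equation}
The second inclusion follows by concatenating paths. For the first, every path from $x$ to $x'$ visits some $w\in Z_l$, and $\mu(x,x')\ge\mu(x,w)+\mu(w,x')$. If one of its two parts is more than $\Delta$ below the optimum for that part, then the whole path is more than $\Delta$ below $\mu(x,x')$. This proves~\eqref{eq:sandwich}. We therefore obtain $\mu(x,x')$ and $Y^\varphi(x,x')$ by computing the union and discarding the vectors whose value is too small.

\emph{Computing a sumset.} The $\varphi$-values in $Y^\varphi(x,w)+Y^\varphi(w,x')$ lie in a known interval of length~$2\Delta$. As $|\varphi_\sigma|=1$, a vector in this sumset can be recovered from its other $k-2$ coordinates and the residue of coordinate $\sigma$ modulo $2\Delta+1$. All coordinates are $O(j-i)$. So the sumset is obtained from one convolution of $0/1$ arrays with $O((j-i)^{k-2}\Delta)$ entries. With the fast Fourier transform, this takes $(j-i)^{k-2}(\log n)^{O(1)}$ time, including the recovery.

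Each call computes at most $k^3$ sumsets. There are $O(\log n)$ levels of recursion, and on each level the differences $j-i$ sum to at most~$n$. Since $k-2\ge1$, the claimed bound follows.
\end{proof}

\subsection{Space and Parameter Combinations}

The next result separates the combined parameter $\amax+\pmax$ from its two summands. If the conjecture of Pilipczuk and Wrochna holds, then Theorem~\ref{thm:xnlp} rules out an XP algorithm with $f(\kappa)|I|^{O(1)}$ space for $\kappa=\amax$ and for $\kappa=\pmax$. For their sum such an algorithm exists, because $\tau\le\amax\pmax$. We use coefficient extraction in the style of Lokshtanov and Nederlof~\cite{LN} and Kane~\cite{Kane}.

\begin{proposition}\label{prop:space}
The minimum makespan for \genprob{} can be computed in $(n+1)^{O(\tau)}W^{O(1)}$ time and $W^{O(1)}$ space, where $W=|I|+\amax+\pmax$.
\end{proposition}

\begin{proof}
By binary search over the initial delay, it suffices to decide whether a gapless order exists. Number the types $0,\dots,\tau-1$ and give type $i$ the weight $(n+1)^i$. Let $\omega$ be the total weight of the jobs.

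Consider all sequences of $n$ types that can be processed from time $0$ without idling, regardless of how many jobs of each type exist. Let $\Phi(X)$ be the sum of $X^{\text{weight}}$ over these sequences. Its degree is less than $D=(n+1)^\tau$. The weight of a sequence determines its multiplicities, so the coefficient $\Phi_\omega$ of $X^\omega$ is positive exactly if a gapless order exists. Also $\Phi_\omega\le\tau^n$.

For a prime $\rho>D$, the sum of $x^j$ over all nonzero residues $x$ is $-1$ modulo $\rho$ if $\rho-1$ divides $j$, and $0$ otherwise. Hence
\[
\Phi_\omega\equiv-\sum_{x=1}^{\rho-1}x^{\rho-1-\omega}\,\Phi(x)\pmod\rho.
\]
Each value $\Phi(x)\bmod\rho$ can be computed by a dynamic program whose states record the length, processing time, and requirement of a prefix. There are $O(n^3\amax\pmax)$ states. If $\Phi_\omega>0$, then it has fewer than $n\tau$ prime divisors, so it suffices to try the first $n\tau$ primes above~$D$. These have value $(n+1)^{O(\tau)}$ and can be found by trial division.
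\end{proof}

We can now classify all combinations of the six parameters.

\begin{corollary}\label{cor:all}
Let $\Pi$ be a nonempty subset of $\{q,\umax,\amax,\pmax,\bmax,\tau\}$. With binary encoding, \genprob{} parameterized by the sum of the parameters in $\Pi$ is
\begin{enumerate}
\item[(i)] in FPT if $\umax\in\Pi$, or if $q\in\Pi$ and $|\Pi|\ge2$;
\item[(ii)] para-NP-hard if $\Pi=\{q\}$ or $\Pi=\{\bmax\}$;
\item[(iii)] W[1]-hard and in XP in all other cases.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The cases $\umax$, $q+\amax$, and $q+\bmax$ are due to Bentert et al.~\cite[Section~3]{BBGKN}. Parts (i), (iv), and (ii) of Lemma~\ref{lem:check} reduce $q+\pmax$ to $q+\amax$. For $q+\tau$, introduce one vector of $\tau$ integer variables for each checkpoint of Lemma~\ref{lem:check}(i), counting the jobs of each type in a prefix. Require that these vectors are non-negative, non-decreasing along the checkpoints, and bounded by the multiplicities, and that each satisfies the two inequalities of its checkpoint. This system is feasible exactly if a gapless order exists. Integer programming is fixed-parameter tractable for the number of variables~\cite{Lenstra}.

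(ii) These are the results of Carlier~\cite{Carlier} and of Bentert et al.~\cite[Theorem~1]{BBGKN}.

(iii) Here $\Pi\subseteq\{\amax,\pmax,\bmax,\tau\}$, so Theorem~\ref{thm:w1} gives hardness. Moreover, $\Pi$ contains $\amax$, $\pmax$, or~$\tau$. In the first two cases, Theorem~\ref{thm:xnlp} gives membership in $\mathrm{XNLP}\subseteq\mathrm{XP}$. In the third, use dynamic programming over the at most $(n+1)^\tau$ multiplicity vectors of prefixes.
\end{proof}

\section{A Look at Two Resources}

With one resource, unit processing times make the problem polynomial-time solvable. With two resources and unary encoding, Bentert et al.\ showed membership in XP for~$\amax$. A simpler pair of tracks shows that this is unlikely to improve to fixed-parameter tractability. Here each job has one requirement per resource, and the supply condition must hold for both.

\begin{proposition}\label{prop:two}
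$1|\nr=2,\,p_j=1|\cmax$ is W[1]-hard for $\amax+\bmax+\tau$, even with unary encoding.
\end{proposition}

\begin{proof}
We reduce from unary \textsc{Vector Subset Sum} in dimension~$r$. For each vector $v_i$, build two sequences $L_i$ and $F_i$ of \emph{values}. Start $L_i$ with $2$ and $F_i$ with~$1$. For every $\nu\in[r]$, append $v_{i,\nu}$ copies of $(4,2\nu+6)$ to $L_i$ and as many copies of $(6,2\nu+4)$ to~$F_i$. End $L_i$ with $1$ and $F_i$ with~$2$. The differences between their prefix sums are $1,-1,1,\dots,-1,1,0$. Moreover, $\hist(L_i)-\hist(F_i)=Gv_i$, where column $\nu$ of $G$ is $e_4+e_{2\nu+6}-e_6-e_{2\nu+4}$. These columns have distinct last nonzero positions, so they are linearly independent.

Let $L$ and $F$ be the concatenations over all $i$, each with $n$ entries. Let $\ell_j$ and $h_j$ be the smaller and the larger of their $j$th prefix sums, and let $K=2r+7$. A job of value $s$ requires $s$ units of the first resource and $K-s$ units of the second. Create jobs according to the histogram $\hist(F)+Gw$, whose entries sum to~$n$. If an entry is negative, the input is a no-instance and we output a fixed no-instance.

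Choose the supplies so that, for $j\in[n]$, the totals delivered up to time $j-1$ are $h_j$ and $jK-\ell_j$. The increments of $\ell_j$ and of $h_j$ lie in $[K-1]$, so all supplies do as well.

Makespan $n$ is achievable exactly if the jobs can be ordered so that the $j$th prefix sum of their values lies in $[\ell_j,h_j]$ for all~$j$. As $h_j-\ell_j\le1$, every prefix sum must agree with that of $L$ or that of~$F$. Changing from one to the other between two inner positions of a pair $L_i,F_i$ needs a job of value $5$ or $2\nu+5$, and there is no such job. So for each $i$ the order follows $L_i$ or~$F_i$. As in Lemma~\ref{lem:reduction}, the histogram is correct exactly if the vectors $v_i$ for which it follows $L_i$ sum to~$w$. All three parameters are less than~$K$.
\end{proof}

\section{Conclusion}

Unless $\mathrm{FPT}=\mathrm{W[1]}$, small jobs and small deliveries do not make the \textsc{Material Consumption Scheduling Problem} fixed-parameter tractable. Among the six parameters of Corollary~\ref{cor:all}, every tractable combination bounds the number of supply dates. For one resource and $p_j=a_j\le k$ with fixed $k\ge8$, the optimal exponent under SETH is $k-2$.

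We do not know whether $k-2$ is also optimal for $4\le k\le7$. For arbitrary processing times and $\amax\le k$, dynamic programming over the counters in the proof of Theorem~\ref{thm:xnlp} has $O(n^k)$ states, which leaves a gap of two in the exponent. The exact complexity class for $\amax+\pmax$ is open as well: the problem is W[1]-hard, but by Proposition~\ref{prop:space} it is presumably not XNLP-hard. Finally, our hard instances use irregular deliveries, so it would be interesting to parameterize by the distance from a periodic supply plan.

\begin{thebibliography}{99}\small

\bibitem{ABHS} A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. \emph{ACM Transactions on Algorithms}, 18(1), 2022. arXiv:1704.04546.

\bibitem{AG} N.~Alon and A.~Graur. Efficient splitting of necklaces. In \emph{Proc.\ ICALP}, 2021.

\bibitem{BBGKN} M.~Bentert, R.~Bredereck, P.~Gy\"orgyi, A.~Kaczmarczyk, and R.~Niedermeier. A multivariate complexity analysis of the material consumption scheduling problem. In \emph{Proc.\ AAAI}, 2021. Numbering refers to the full version, arXiv:2102.13642.

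\bibitem{BGNS} H.~L. Bodlaender, C.~Groenland, J.~Nederlof, and C.~M.~F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. In \emph{Proc.\ FOCS}, 2021. arXiv:2105.14882.

\bibitem{BM} H.~L. Bodlaender and M.~Mallem. The parameterized complexity of scheduling with precedence delays: Shuffle product and directed bandwidth. arXiv:2605.03727, 2026.

\bibitem{BC} K.~Bringmann and A.~Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. In \emph{Proc.\ ESA}, 2023.

\bibitem{BDW} K.~Bringmann, A.~D\"urr, and K.~W\k{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

\bibitem{Carlier} J.~Carlier. \emph{Probl\`emes d'ordonnancement \`a contraintes de ressources: algorithmes et complexit\'e}. Th\`ese d'\'etat, Universit\'e Paris~6, 1984.

\bibitem{Cygan} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

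\bibitem{DOV} A.~K. Das, M.~Opler, and T.~Valla. Precoloring extension with demands on paths. arXiv:2509.18936, 2025.

\bibitem{EST} M.~Elberfeld, C.~Stockhusen, and T.~Tantau. On the space and circuit complexity of parameterized problems: Classes and completeness. \emph{Algorithmica}, 71, 2015.

\bibitem{GHK} A.~Grigoriev, M.~Holthuijsen, and J.~van~de Klundert. Basic scheduling problems with raw material constraints. \emph{Naval Research Logistics}, 52, 2005.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GK14} P.~Gy\"orgyi and T.~Kis. Approximation schemes for single machine scheduling with non-renewable resource constraints. \emph{Journal of Scheduling}, 17, 2014.

\bibitem{GK15b} P.~Gy\"orgyi and T.~Kis. Approximability of scheduling problems with resource consuming jobs. \emph{Annals of Operations Research}, 235, 2015.

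\bibitem{GK15} P.~Gy\"orgyi and T.~Kis. Reductions between scheduling problems with non-renewable resources and knapsack problems. \emph{Theoretical Computer Science}, 565, 2015.

\bibitem{Kane} D.~M. Kane. Unary subset-sum is in logspace. arXiv:1012.1336, 2010.

\bibitem{KK} D.~Knop and M.~Kouteck\'y. Scheduling meets $n$-fold integer programming. \emph{Journal of Scheduling}, 21, 2018.

\bibitem{KZ} M.~Kouteck\'y and J.~Zink. Complexity of scheduling few types of jobs on related and unrelated machines. In \emph{Proc.\ ISAAC}, 2020. arXiv:2009.11840.

\bibitem{Lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8, 1983.

\bibitem{LN} D.~Lokshtanov and J.~Nederlof. Saving space by algebraization. In \emph{Proc.\ STOC}, 2010.

\bibitem{MW} M.~Mnich and A.~Wiese. Scheduling and fixed-parameter tractability. \emph{Mathematical Programming}, 154, 2015.

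\bibitem{PW} M.~Pilipczuk and M.~Wrochna. On space efficiency of algorithms working on structural decompositions of graphs. \emph{ACM Transactions on Computation Theory}, 9(4), 2018.

\bibitem{Slowinski} R.~S{\l}owi\'nski. Preemptive scheduling of independent jobs on parallel machines subject to financial constraints. \emph{European Journal of Operational Research}, 15, 1984.

\end{thebibliography}
\end{document}
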